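# Beyond Greedy: Deterministic Algorithms for Multi-Queue Buffer Management with Class Segregation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a switch with $m\ge2$ packet values $0<v_1<\cdots<v_m$ and one queue of arbitrary capacity for each value. Itoh and Yoshimoto showed that the algorithm Greedy is $(1+c_m^*)$-competitive for a constant $c_m^*<1$ determined by the values. They later improved this to $1+r$, where $r=\max_i v_i/v_{i+1}$, which is tight for Greedy in the worst case over the capacities. We show that other deterministic algorithms do better.

Let $\lambda=2-\min_k v_k/(v_1+\cdots+v_k)$. Our main algorithm is $\max\{\lambda,7/4\}$-competitive for all capacities. When $\lambda\ge7/4$, this matches the lower bound of Al-Bawani and Souza, so it is the best deterministic ratio that holds for all capacities. For $m=2$ and every $r$, we show that the best such ratio is $1+\min_N\max\{Nr,1-r\}/(N+r)$, where $N$ ranges over the positive integers. For arbitrary values and capacities, we obtain the ratio $1+r-(1-r)^3r^{m+1}$. The exact optimum remains open when $m\ge3$ and $\lambda<7/4$.

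## 1 Introduction

A switch that supports Quality of Service attaches a value to each class of traffic and often reserves a separate queue for each class. Packets are lost when a queue overflows, so the order in which the queues are served determines the total value delivered. The switch must choose this order online, and we measure its performance by the competitive ratio.

The simplest rule, Greedy, always serves the most valuable nonempty queue. Under this rule a large queue can keep a small queue of almost the same value waiting for a long time. We ask how much a deterministic algorithm can gain by avoiding this.

### 1.1 Multi-Queue Buffer Management

We use the model of [1, 7]. Let $\mathcal V=\{v_1,\ldots,v_m\}$, where $m\ge2$ and $0<v_1<\cdots<v_m$. A packet of value $v_j$ is called a *$v_j$-packet* or a packet of *class* $j$. It can be stored only in the queue $Q_j$, which has capacity $B_j\ge1$.

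An input $\sigma$ is a finite sequence of *arrive events* and *send events*. At an arrive event, one packet arrives and is accepted or rejected. At a send event, at most one stored packet is transmitted. Every input ends with enough send events to empty all queues.

The *benefit* $\mathrm{Alg}(\sigma)$ is the total value transmitted by Alg. We call Alg *$C$-competitive* if $\mathrm{Opt}(\sigma)\le C\cdot\mathrm{Alg}(\sigma)$ for all $\sigma$, where Opt is an optimal offline algorithm. Online algorithms know the values and the capacities.

An algorithm is *diligent* if it accepts whenever there is room and transmits whenever it holds a packet. As in [1, 7], Opt may be assumed diligent. Our online algorithms are diligent too.

### 1.2 Main Results

Let $\rho(\mathcal V)$ be the infimum of all $C$ such that, for every choice of capacities, some deterministic online algorithm is $C$-competitive. Thus $\rho(\mathcal V)$ is the best guarantee that depends only on the values. All our optimality claims refer to this quantity. Put
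$$
W_k=v_1+\cdots+v_k,\qquad r=\max_{1\le i<m}\frac{v_i}{v_{i+1}},\qquad \lambda=2-\min_{1\le k\le m}\frac{v_k}{W_k}.
$$
Itoh and Yoshimoto [7] proved that Greedy is $(1+c_m^*)$-competitive, where
$$
c_m^*=\max_{1\le i<m}\frac{v_i+\sum_{j=1}^{i-1}2^{j-1}v_{i-j}}{v_{i+1}+\sum_{j=1}^{i-1}2^{j-1}v_{i-j}}\ \ge\ r .
$$
They asked for a better algorithm and for a better lower bound. To our knowledge, the best bounds to date are $\lambda\le\rho(\mathcal V)\le1+r$ [1, 8], and these never coincide. We prove the following.

1. The algorithm Bid is $\max\{\lambda,7/4\}$-competitive for all capacities. Hence $\rho(\mathcal V)=\lambda$ whenever $v_k\le W_k/4$ for some $k$ (Theorem 4.1).
2. The algorithm Yield is $(1+r-(1-r)^3r^{m+1})$-competitive for all values and capacities. Hence $\rho(\mathcal V)<1+r$ for every $\mathcal V$. For values in geometric progression, this gain over $1+r$ is optimal up to a factor $1+O(r)$ as $r\to0$ (Theorem 4.2).
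3. For $m=2$, the algorithm Quota and a new lower bound determine $\rho(\mathcal V)$ for all values. In this case $\rho(\mathcal V)=\lambda$ if and only if $r\ge1/2$ (Theorem 4.3).

For example, let $v_i=i$ with $m=8$. The bound of [7] is $255/128\approx1.992$, and that of [8] is $15/8=1.875$. We show that $\rho(\mathcal V)=16/9\approx1.778$. More generally, these values give $\rho(\mathcal V)=2-2/(m+1)$ for every $m\ge7$.

### 1.3 Related Works

Al-Bawani and Souza [1] introduced the model and proved the bound $1+r$ for Greedy when all capacities are equal. Kawahara, Kobayashi and Maeda [9] showed that the exact ratio of Greedy in that case is $\lambda$. Itoh and Yoshimoto [8] extended the bound $1+r$ to arbitrary capacities and showed that suitable capacities force Greedy arbitrarily close to it. Any better bound on $\rho(\mathcal V)$ therefore needs a different algorithm.

**Table 1: Bounds on $\rho(\mathcal V)$**

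| Values | Known bounds [1, 8] | This paper |
|---|---|---|
| $\lambda\ge7/4$ | $\lambda\le\rho\le1+r$ | $\rho=\lambda$ |
| $m=2$ | $1+\frac r{1+r}\le\rho\le1+r$ | $\rho=1+\min_{N}\frac{\max\{Nr,1-r\}}{N+r}$ |
| all others | $\lambda\le\rho\le1+r$ | $\rho\le\min\{7/4,\ 1+r-(1-r)^3r^{m+1}\}$ |

For unit values and a common capacity $B$, every diligent algorithm is 2-competitive [4]. Albers and Schmidt [2] obtained the ratio $17/9$ for large $B$ with their algorithm Semi-Greedy. Azar and Litichevskey [3] used online matching to approach $e/(e-1)$ when $B\gg\log m$, which is optimal for large $m$ [5].

We borrow several ideas. Remembering whether a queue has been full comes from Semi-Greedy [2]. Scaling a value by a function of the load, and analyzing the result with prices, are standard in online matching [6, 10]. Yield and Quota are variants of weighted round robin. Lemma 3.1 follows the pattern of the invariants in [7, Section 3], and Lemma 3.2 uses the *margin* of [8], called *free cells* in [9]. Our lower bound is an adaptive version of the input in [8, Theorem 4.1].

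## 2 Preliminaries

Write $y^+=\max\{y,0\}$ and $v_0=v_{-1}=0$. For the online algorithm under discussion, let $A_j(t)$, $\delta_j(t)$ and $q_j(t)$ be the numbers of $v_j$-packets accepted, transmitted and currently stored, just after event $t$. Starred symbols refer to Opt. We omit $t$ when it is clear.

We use the following known lower bound.

**Lemma 2.1 ([1, Theorem 3.1]):** *If all capacities are 1, no deterministic online algorithm has competitive ratio less than $2-v_m/W_m$.*

Applying it to inputs that use only the classes $1,\ldots,k$ gives $\rho(\mathcal V)\ge\lambda$.

**The algorithm Bid.** Its parameters are
$$
c=\max\{\lambda-1,\,3/4\},\qquad d=\frac{1-c}2,\qquad h=1-d,\qquad \ell=1-3d,\qquad \gamma=\frac12-d .
$$
They satisfy
$$
0<d\le1/8,\qquad 3d\le\gamma,\qquad 1-c/2\le\ell,\qquad 2dW_k\le v_k\ \text{ for all }k. \tag{1}
$$
Each queue $Q_j$ is *marked* or *unmarked* and has a bit $\pi_j$. Initially it is unmarked and $\pi_j=0$. Bid accepts a packet whenever there is room.

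- If an arrival fills an unmarked queue, the queue becomes marked and all labels on its packets are erased.
- Any other packet arriving at an unmarked queue is labeled *high* if $\pi_j=0$ and *low* if $\pi_j=1$. Then $\pi_j$ is flipped.
- When a marked queue becomes empty, it becomes unmarked and $\pi_j$ is set to 1.

The *bid* of $Q_j$ is
$$
\begin{cases}
0&\text{if it is empty},\\
hv_j&\text{if it is unmarked and holds a high packet},\\
\ell v_j&\text{if it is unmarked, nonempty, and holds only low packets},\\
(1-c+cq_j/B_j)\,v_j&\text{if it is marked}.
\end{cases}
$$
Let $P$ denote the current largest bid. At a send event, Bid serves a nonempty queue with the largest bid, if there is one, and takes a high packet if that queue has one. Afterwards, with the updated $P$, every empty queue with $\pi_j=1$ and $P<\gamma v_j$ is *reset*, which means that $\pi_j$ is set to 0.

**The algorithm Yield.** Let $N_1=1$ and $N_k=\lceil v_k/v_{k-1}\rceil$ for $k\ge2$. A transmission from $Q_k$ is *contested* if $k\ge2$ and $Q_{k-1}$ is nonempty at that time.

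At a send event, let $k$ be the highest nonempty class. If the previous $N_k$ send events were all contested transmissions from $Q_k$, the algorithm *yields*, that is, it serves $Q_{k-1}$. Otherwise it serves $Q_k$.

**The algorithm Quota.** Here $m=2$, and $N\ge1$ is an integer parameter. If $B_2\le B_1$, Quota acts as Greedy. Otherwise let $\delta_1,\delta_2$ count its transmissions since both queues were last empty. When both queues are nonempty, Quota serves $Q_2$ if $\delta_2<N(\delta_1+B_1)$, and $Q_1$ otherwise.

## 3 Relationships Between Online Algorithms and Opt

In this section Alg is any diligent algorithm.

### 3.1 Number of Transmitted Packets

Assign a *price* $\beta_t\ge0$ to each send event $t$. Each class $j$ has a *credit* $z_j$, initially 0. At send event $t$, subtract $(v_j-\beta_t)^+$ from $z_j$, and add $v_j$ if Alg serves $Q_j$. If the queue $Q_j$ of Alg was empty just before $t$, replace the result by its positive part. The prices are *feasible* if all credits are nonnegative after every send event.

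**Lemma 3.1:** *For feasible prices, $\mathrm{Opt}(\sigma)\le\mathrm{Alg}(\sigma)+\sum_t\beta_t$.*

**Proof:** Let $G_j=v_j\delta_j-\sum(v_j-\beta_t)$, where the sum is over the send events so far at which Opt served $Q_j$. We show by induction that
$$
\text{(i) } G_j\ge z_j,\qquad\qquad\text{(ii) } G_j\ge v_j(q_j^*-q_j).
$$
An arrival changes neither $G_j$ nor $z_j$. It increases $q_j^*-q_j$ only if Alg rejects the packet. In that case $q_j=B_j\ge q_j^*$, so (ii) follows from (i).

At a send event, $G_j-v_j(q_j^*-q_j)$ increases by $\beta_t$ or by 0, so (ii) is preserved. Before any positive part is taken, the change of $z_j$ is at most the change of $G_j$. If $Q_j$ is empty, then (ii) gives $G_j\ge0$. So (i) is preserved as well.

At the end, $G_j\ge0$ for all $j$. Summing over $j$ proves the lemma. ∎

### 3.2 Number of Accepted Packets

Define $E_j=A_j^*-A_j+(q_j-q_j^*)^+$ at times after which Alg still rejects some $v_j$-packet. At all other times define $E_j=A_j^*-A_j$.

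**Lemma 3.2:** *If $E_j$ increases at event $t$, then it increases by 1, and $t$ is a send event at which Alg does not serve $Q_j$. Moreover, $q_j(t)>q_j^*(t)$, and Alg accepts at least $\delta_j(t)+B_j$ packets of class $j$ on the whole input.*

**Proof:** Consider $A_j^*-A_j+(q_j-q_j^*)^+$ at the arrival of a $v_j$-packet. It is unchanged if both algorithms act alike, and it does not increase if only Alg accepts. If only Opt accepts, then $q_j=B_j>q_j^*$ beforehand, so it is again unchanged. Dropping the last term cannot increase it. After the last rejection by Alg, $A_j^*-A_j$ cannot increase.

So $t$ is a send event at which $(q_j-q_j^*)^+$ increases, and Alg rejects a $v_j$-packet later. At that rejection, $A_j=\delta_j+B_j\ge\delta_j(t)+B_j$. ∎

## 4 Competitive Ratios of the Algorithms

The five lemmas of this section are proved in Section 5.

### 4.1 The Algorithm Bid

Let $p_t$ and $\beta_t$ be the values of $P$ just before and just after send event $t$. Arrivals never decrease $P$, send events never increase it, and it starts and ends at 0. Hence the sum $T$ of all increases of $P$ satisfies
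$$
T=\sum_t(p_t-\beta_t). \tag{2}
$$
For each class $j$, define
$$
F_j=v_jA_j^*-(1+c)v_jA_j+\sum_{t:\ \text{Bid serves }Q_j}p_t-\sum_{t:\ \text{Opt serves }Q_j}\beta_t .
$$
Let $n_j$ be the number of resets of $Q_j$. Let $a_{j,i}$ be the minimum of $P$ between the $(i-1)$st and the $i$th marking of $Q_j$, with $a_{j,1}=0$.

The first lemma bounds the deficit $F_j$ of a single queue. The second gives each queue its own range of prices, so that the increases of $P$ within that range can pay for the deficit.

**Lemma 4.1:** *At the end of the input, $F_j\le n_j\,dv_j+\sum_i(dv_j-a_{j,i})^+$, where the sum is over the markings of $Q_j$.*

**Lemma 4.2:** *There are $2m$ pairwise disjoint sets $I_j\subseteq[\gamma v_j,hv_j]$ and $J_j\subseteq[0,v_j]$, $1\le j\le m$, such that each of $I_j$ and $J_j$ is a finite union of real intervals of total length $dv_j$.*

**Theorem 4.1:** *For all values and capacities, Bid is $\max\{\lambda,7/4\}$-competitive. In particular, $\rho(\mathcal V)=\lambda$ if $\lambda\ge7/4$.*

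**Proof:** For a finite union of intervals $S$, let $T(S)$ be the sum of the lengths $|S\cap[y,y']|$ over all events that raise $P$ from some $y$ to some $y'$. A period in which $P$ moves from $a$ up to $b$ contributes at least $|S\cap[a,b]|$ to $T(S)$.

At the start, and at every reset of $Q_j$, the queue is empty and $P<\gamma v_j$. Before the next reset, $\pi_j$ must become 1. This requires a high packet or a marking, so $P$ reaches at least $hv_j$ in between. Hence $T(I_j)\ge n_j\,dv_j$.

In the period that begins after the $(i-1)$st marking of $Q_j$ and ends with the $i$th, $P$ moves from $a_{j,i}$ to at least $v_j$. Hence $T(J_j)\ge\sum_i(dv_j-a_{j,i})^+$.

Lemma 4.1 and the disjointness in Lemma 4.2 now give
$$
\sum_jF_j\le\sum_j\bigl(T(I_j)+T(J_j)\bigr)\le T .
$$
On the other hand, $p_t=0$ when Bid is idle, and all $\beta_t$ are nonnegative. So Eq. (2) gives
$$
\sum_jF_j\ge\mathrm{Opt}(\sigma)-(1+c)\,\mathrm{Bid}(\sigma)+T .
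$$
Thus $\mathrm{Opt}(\sigma)\le(1+c)\,\mathrm{Bid}(\sigma)$. The second statement follows from Lemma 2.1. ∎

### 4.2 The Algorithm Yield

In the analysis of Yield, $c\in(0,1)$ is a free parameter. Let $e_i=v_{i-1}-cv_i$ and $\hat e_i=\max\{e_i,N_ie_i\}$.

**Lemma 4.3:** *Yield is $(1+c)$-competitive for all capacities if there are numbers $\tau_0=0$ and $\tau_1,\ldots,\tau_m\ge0$ such that*

- *(T1) $\tau_j+\tau_{j-1}\le v_{j-1}$ for $1\le j\le m$;*
- *(T2) $\tau_j\le\min\{v_j-v_{j-1},\,(1-c)v_j\}$ for $1\le j\le m$;*
- *(T3) $\tau_j\le cv_{j+1}-v_{j-1}$ for $1\le j<m$;*
- *(T4) $\hat e_j+\cdots+\hat e_k\le\tau_j$ for $1\le j\le k\le m$.*

**Lemma 4.4:** *For capacities $B_1,\ldots,B_m$, every deterministic online algorithm has competitive ratio at least*
$$
\mu=\min\left\{1+\frac{\sum_kB_kv_{k-1}}{\sum_kB_kv_k},\ \ \min_{2\le k\le m}\frac{B_kv_k}{(B_k-1)v_k+v_{k-1}}\right\}.
$$

**Theorem 4.2:** *For all values and capacities, Yield is $(1+r-(1-r)^3r^{m+1})$-competitive. Conversely, if $v_i/v_{i+1}=r\le1/2$ for all $i$, then*
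$$
\rho(\mathcal V)\ge1+r-\frac{r^{m+1}}{1-r-r^2}.
$$

**Proof:** Let $\varepsilon=(1-r)^3r^{m+1}$, $c=r-\varepsilon$ and $\tau_j=(1-r)v_{j-1}$. We verify the conditions of Lemma 4.3.

(T1) holds because $(1-r)(1+r)\le1$. (T2) holds because $\tau_j\le(1-r)v_j$. For (T3), note that $c/r\ge1-(1-r)^2=r(2-r)$. Hence
$$
\tau_j+v_{j-1}\le(2-r)r^2v_{j+1}\le cv_{j+1}.
$$

For (T4), let $\Delta_i=rv_i-v_{i-1}\ge0$, so that $e_i=\varepsilon v_i-\Delta_i$. If $e_i>0$, then $v_i/v_{i-1}<1/c$. Since $c\ge r(1-r^2)$, this gives $N_i\le1+1/c\le1/(r(1-r))$. Whatever the sign of $e_i$, we therefore have
$$
\hat e_i\le\frac{\varepsilon v_i}{r(1-r)}-\Delta_i .
$$
We also have $W_k\le v_k/(1-r)$ and, by telescoping,
$$
r^mv_k\le r^{k-j+1}v_k=v_{j-1}+\sum_{i=j}^kr^{i-j}\Delta_i .
$$
Combining these gives
$$
\sum_{i=j}^k\hat e_i\le(1-r)r^mv_k-\sum_{i=j}^k\Delta_i\le(1-r)v_{j-1}=\tau_j .
$$
This proves the upper bound.

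For the lower bound, let $N=\lfloor1/r-r\rfloor\ge1$. Apply Lemma 4.4 with $B_1=1$ and $B_2=\cdots=B_m=N$. The second term of $\mu$ is $N/(N-1+r)$, which is at least $1+r$ because $Nr\le1-r^2$. The first term is
$$
1+r-\frac{rv_1}{v_1+N(v_2+\cdots+v_m)}\ge1+r-\frac{r^m}N .
$$
Since $N\ge(1-r-r^2)/r$, the claim follows. ∎

For particular values, Lemma 4.3 can give a much larger gain than Theorem 4.2. See Appendix A.

### 4.3 The Algorithm Quota

For integers $N\ge1$, let
$$
f(N)=1+\frac{Nr}{N+r},\qquad g(N)=1+\frac{1-r}{N+r}=\frac{N+1}{N+r}.
$$

**Lemma 4.5:** *For $m=2$ and all capacities, Quota with parameter $N$ is $\max\{f(N),g(N)\}$-competitive.*

**Theorem 4.3:** *For $m=2$,*
$$
\rho(\mathcal V)=1+\min_{N\in\{1,2,\ldots\}}\frac{\max\{Nr,\,1-r\}}{N+r}.
$$
*This equals $\lambda$ if and only if $r\ge1/2$.*

**Proof:** The function $f$ is strictly increasing, and $f(N)\ge g(N)$ for large $N$. So the minimum is attained. Denote the right-hand side by $C$. Lemma 4.5 gives $\rho(\mathcal V)\le C$.

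Let $N$ be the least positive integer with $f(N)\ge C$. If $N=1$, then $\rho(\mathcal V)\ge\lambda=f(1)\ge C$. Otherwise $f(N-1)<C$, so $g(N-1)\ge C$ by the definition of $C$. Lemma 4.4 with $(B_1,B_2)=(1,N)$ then gives
$$
\rho(\mathcal V)\ge\min\{f(N),g(N-1)\}\ge C.
$$
Finally, $C=f(1)$ holds exactly when $g(1)\le f(1)$, that is, when $r\ge1/2$. ∎

## 5 Proofs of Lemmas

### 5.1 Proof of Lemma 4.1

Fix $j$, scale all values so that $v_j=1$, and drop the index $j$. Write $x=q^*$, and regard $F$ as a running total. Split each send event into three *steps*, in this order: the transmission of Bid, the resets, and the transmission of Opt. At the last step, $\beta_t$ is at least the current bid of the queue. An arrival is a single step.

Let $b(q)=1-c+cq/B$ and $R(q)=b(1)+\cdots+b(q)$. For a marked queue, define the potential
$$
\Psi=R(q)+b(q)(B-x).
$$
For an unmarked queue with $u$ high packets and $w$ low packets, define
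$$
\Psi=hu+\ell w-d\pi+M,\qquad M=\max\{0,X,Y\},
$$
where
$$
X=w+3d\pi-\ell x,\qquad Y=cu+w+d\pi-hx .
$$
The potential is 0 at the start. It is also 0 at the end, since then $P=0$ and the bit $\pi$ is 0. We bound the change of $F+\Psi$ in each step that involves this queue. An arrival rejected by both algorithms changes nothing.

**(a) The queue is marked before and after the step.**

- Both accept. Then $F$ falls by $c$, and $\Psi$ grows by $c(B-x)/B\le c$.
- Only Bid accepts. Then $x=B$. So $F$ falls by $1+c$, and $\Psi$ grows by $b(q+1)\le1$.
- Only Opt accepts. Then $q=B$. So $F$ grows by 1, and $\Psi$ falls by $b(B)=1$.
- Bid transmits. Then $F$ grows by $b(q)$, and $\Psi$ falls by at least $b(q)$.
- Opt transmits. Then $F$ falls by $\beta_t\ge b(q)$, and $\Psi$ grows by $b(q)$.

In each case the change of $F+\Psi$ is at most 0.

**(b) The queue is unmarked before and after the step.** Here Bid accepts every arrival. An arrival increases $hu+\ell w-d\pi$ by $h-d=c$ if it is high, and by $\ell+d=c$ if it is low.

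- Both accept. A high packet changes $(X,Y)$ by $(3d-\ell,0)$, and a low packet changes it by $(0,0)$. So $M$ does not grow. Since $F$ falls by $c$, the change is at most 0.
- Only Bid accepts. Compared with the previous case, $x$ is not incremented, so $M$ grows by at most $h$. The change is at most $-(1+c)+c+h=-d$.
- Bid transmits. The growth of $F$ equals the fall of $hu+\ell w$, and $M$ does not grow. The change is at most 0.
- Opt transmits. We claim that $M$ grows by at most $\beta_t$, so the change is at most 0. If $u\ge1$, then $M$ grows by at most $h\le\beta_t$. If $u=0$, then $X\ge Y$, so $M=X^+$. For $w\ge1$, it grows by at most $\ell\le\beta_t$. For $w=0$, it grows by at most $3d\pi$, and $\pi=1$ implies $\beta_t\ge\gamma\ge3d$ because the queue was not reset.
- The queue is reset. Then $M$ does not grow, so the change is at most $d$.

**(c) Marking.** Before this step, $q=u+w=B-1$. Since $h+c=1+\ell$, the inequality $M\ge Y$ gives
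$$
\Psi\ge(1+\ell)q-hx .
$$
Whether or not Opt accepts, the new potential plus the change of $F$ equals $R(B)+q-x-c$. Here $q$ and $x$ are the values before the step. As $R(B)=1+(1-c/2)q$, the change of $F+\Psi$ is at most
$$
1-c+(1-c/2-\ell)q-dx\le2d-dx,
$$
by (1).

**(d) Unmarking.** Bid transmits its last packet, so $F$ grows by $b(1)$, and $\pi$ becomes 1. The change of $F+\Psi$ is
$$
-d+(3d-\ell x)^+-b(1)(B-x).
$$
For $x=B$, this equals $-d$. For $x<B$, it is at most $-2d$: use $b(1)\ge2d$ when $x\ge1$, and $b(1)B\ge1$ when $x=0$.

**Summation.** Give an allowance of $d$ to each reset and each marking, $-d$ to each unmarking, and 0 to every other step. Markings and unmarkings are equal in number, so the allowances sum to $nd$. The *excess* of a step is its change of $F+\Psi$ minus its allowance. By (a)–(d), only a marking with $x=0$ can have positive excess, and that excess is at most $d$.

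It remains to show that the steps after the $(i-1)$st marking, up to and including the $i$th, have total excess at most $(d-a_i)^+$. This is clear if $i=1$, or if $x\ge1$ just before the $i$th marking. Assume neither holds, and consider the unmarking between the two markings.

If $x<B$ at the unmarking, its excess is at most $-d$, and we are done. So let $x=B$ there. Opt must then transmit from this queue before the $i$th marking. If a packet arrives at this queue before the first such transmission, only Bid accepts it. That step has excess at most $-d$, and we are done again.

Otherwise, the first such transmission occurs with $q=0$ and lowers $x$ from $B$ to $B-1$. There are two cases.

- If $B\ge2$ or $\pi=0$, then $M$ stays 0. This step has excess $-\beta_t\le-a_i$, as required.
- If $B=1$ and $\pi=1$, then $\Psi=2d$ afterwards. The next step involving the queue is either a reset, with excess $-3d$, or the $i$th marking itself, with excess $-d$. In both cases the total excess is negative.

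Hence $F\le nd+\sum_i(d-a_i)^+$ at the end. ∎

### 5.2 Proof of Lemma 4.2

Place the intervals $I_m,\ldots,I_1$ in this order, each as high as possible. Formally, let $s_{m+1}=\infty$ and
$$
s_j=\min\{hv_j,s_{j+1}\}-dv_j,\qquad I_j=[s_j,s_j+dv_j).
$$
These intervals are disjoint, and $I_j$ lies below $hv_j$. For every $i$, there is a $k\ge i$ with
$$
s_i=hv_k-d(v_i+\cdots+v_k). \tag{3}
$$
By (1), $s_i\ge(h-1/2)v_k\ge\gamma v_i$. Thus $I_i\subseteq[\gamma v_i,hv_i]$.

We claim that the part of $[0,v_j]$ not covered by these intervals has length at least $dW_j$. Let $i\ge j$ be the largest index with $s_i<v_j$. If $i=j$, the uncovered length is at least $v_j-dW_j\ge dW_j$. If $i>j$, take $k$ as in Eq. (3). The uncovered length below $s_i$ is
$$
s_i-dW_{i-1}=v_k-dv_k-dW_k\ge dW_{k-1}\ge dW_j,
$$
again by (1).

By the claim, we can choose $J_1,\ldots,J_m$ in this order, taking $J_j$ from the part of $[0,v_j]$ that is still unused. ∎

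### 5.3 Proof of Lemma 4.3

We construct feasible prices of total at most $c\cdot\mathrm{Yield}(\sigma)$ and apply Lemma 3.1.

A *$k$-block* is a maximal run of consecutive send events at which Yield serves $Q_k$. A yield to $Q_k$ is preceded by a transmission of class $k+1$ and followed by one of class at least $k+1$. So it forms a block by itself. The contested transmissions of a $k$-block form a suffix of the block. This suffix has length at most $N_k$, since otherwise the algorithm would have yielded.

**Prices.** In the analysis, a class $j\ge1$ may hold a *token* of worth $\tau_j$. Initially there are no tokens. Idle send events have price 0. Consider a $k$-block. Let $k'$ be the class served at the next send event, with $k'=0$ if that event is idle or does not exist. Put $s=\min\{k-1,k'\}$.

- A contested transmission other than the last of the block has price $v_{k-1}$.
- An uncontested transmission other than the last has price $v_{k-2}$. It removes the token of class $k-1$, if there is one.
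- The last transmission has price $v_s-\tau_s$ if class $s$ holds a token, and $v_s$ otherwise. It removes all tokens of the classes $s,\ldots,k-1$. If $k'>k$, class $k$ then receives a token.

By induction, only classes below $k$ hold tokens during a $k$-block. No token exists at an idle event or at the end. By (T2), all prices are nonnegative.

**Feasibility.** We show by induction that all credits are nonnegative, and that $z_i\ge\tau_i$ while class $i$ holds a token. Idle events preserve this because all queues are empty. Consider a transmission in a $k$-block.

*Classes below $k$.* A price of $v_{k-1}$ does not affect their credits. An uncontested transmission other than the last affects only class $k-1$, whose queue is empty and whose token is removed.

At the last transmission, every class $i$ with $s<i<k$ has an empty queue. Indeed, such an $i$ exists only if $k'<k-1$, in which case the next send event is not a yield and so finds all queues above $k'$ empty. The tokens of these classes are removed. Class $s$ loses credit only if it holds a token, and then it loses $\tau_s$ together with the token. Lower classes are unaffected, because $v_s-\tau_s\ge v_{s-1}$.

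*Class $k$.* Its credit grows by the price. If it receives a token, the last price is at least $v_{k-1}-\tau_{k-1}\ge\tau_k$, by (T1).

*Classes above $k$.* They hold no tokens. Their queues are empty, except for $Q_{k+1}$ when the block is a yield. In that case, the preceding $N_{k+1}$ contested transmissions have raised $z_{k+1}$ to at least
$$
N_{k+1}v_k-\tau_k\ge v_{k+1}-\tau_k .
$$
The yield is followed by a higher class, so its price is at least $\tau_k$, as just shown. Hence $z_{k+1}$ stays nonnegative.

**Total price.** Define the *cost* of a transmission of class $k$ as its price minus $cv_k$, plus the worth of the tokens that it removes.

An uncontested transmission other than the last of its block has cost at most 0, by (T3), or trivially if $k=1$. A contested one other than the last has cost $e_k$. The last transmission has cost at most
$$
v_s-cv_k+\sum_{s<i<k}\tau_i
=e_k+\sum_{s<i<k}(v_{i-1}-v_i+\tau_i)
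\le e_k+\sum_{s<i<k}e_i,
$$
by (T2). The number of transmissions in the block that are contested or last is between 1 and $N_k$. So the whole block has cost at most $\sum_{i=s+1}^k\hat e_i$.

Group the blocks into maximal sequences with decreasing classes and no idle event in between. Consider a group whose first class is $k$.

- Suppose its last block has class $j$ and is followed by a higher class. By (T4), the group has cost at most $\sum_{i=j}^k\hat e_i\le\tau_j$. This is the worth of the token that it creates.
- Otherwise its last block has $k'=0$. The group has cost at most $\sum_{i=1}^k\hat e_i\le\tau_1$, and $\tau_1=0$ by (T1).

Thus the total cost is at most the total worth of the tokens created. Every token is eventually removed, so $\sum_t\beta_t\le c\cdot\mathrm{Yield}(\sigma)$. ∎

### 5.4 Proof of Lemma 4.4

A *$k$-round* contains $B_k$ send events. Before the first of them, $B_k$ packets of class $k$ arrive. Before each of them, one packet of class $k-1$ arrives. The round is *pure* if the online algorithm Alg serves $Q_k$ at all $B_k$ send events. In that case its queue $Q_k$ is empty afterwards.

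The adversary starts with $k=m$. It repeats $k$-rounds until one is pure, and then decreases $k$ by 1. After the pure 2-round, $B_1$ packets of class 1 arrive, and no further packets follow. During any $k$-round, Alg holds no packet of class above $k$.

We describe an offline schedule whose queues $Q_1,\ldots,Q_k$ are empty at the start of each $k$-round.

In an impure $k$-round, the schedule accepts and transmits only the $v_k$-packets, gaining $B_kv_k$. Alg gains at most $(B_k-1)v_k+v_{k-1}$ in this round.

In a pure $k$-round, the schedule transmits the $B_k$ packets of class $k-1$ and stores the $v_k$-packets until the end. It also accepts the final $B_1$ packets. So outside the impure rounds it gains $\sum_kB_k(v_k+v_{k-1})$, while Alg gains at most $\sum_kB_kv_k$.

If the process ends, the ratio is therefore at least $\mu$. If it does not, stop it after $n$ rounds. The gain of Alg outside the impure rounds is bounded independently of $n$, so the ratio is at least $\mu-o(1)$ as $n\to\infty$. ∎

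### 5.5 Proof of Lemma 4.5

Scale the values so that $v_2=1$ and $v_1=r$. Let $c=\max\{Nr,1-r\}/(N+r)$, and note that $c\ge r/(1+r)\ge r/2$.

Cut the input after each send event that leaves Quota empty. Treat each piece as a separate input, with extra send events appended. The total benefit of Quota is unchanged, and that of Opt can only increase. So it suffices to consider one piece, up to the time when Quota becomes empty.

Quota transmits at every send event of this period. Hence $\sum_j(A_j^*-A_j)\le\sum_j(q_j^*-q_j)$, which gives
$$
E_1+E_2\le(q_1^*-q_1)^++(q_2^*-q_2)^+ . \tag{4}
$$
We also use the fact that $(q_2^*-q_2)^+$ increases only when Quota serves $Q_2$, and then by at most 1.

Let
$$
H=rE_1+E_2=r(E_1+E_2)+(1-r)E_2 .
$$
It starts at 0 and ends at $\mathrm{Opt}(\sigma)-\mathrm{Quota}(\sigma)$. We may assume that it increases at some event, and we let $t$ be the last such event. It suffices to prove $H(t)\le c\cdot\mathrm{Quota}(\sigma)$. Below, $A_1$ and $A_2$ denote final values, so $\mathrm{Quota}(\sigma)=rA_1+A_2$.

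**Case 1: $B_2\le B_1$.** Quota acts as Greedy, so $E_2$ never increases, by Lemma 3.2. Thus $E_1$ increases at $t$, which gives $q_1(t)>q_1^*(t)$ and $A_1\ge B_1$.

Let $s=(q_2^*(t)-q_2(t))^+$. By (4), $H(t)\le rs$. We have $s\le A_2$ and $s\le B_2\le B_1\le A_1$. So $\mathrm{Quota}(\sigma)\ge(1+r)s$, and the claim follows.

**Case 2: $B_2>B_1$.** By Lemma 3.2, $E_2$ increases only when Quota serves $Q_1$ while both queues are nonempty. Just after such an event,
$$
E_2\le\delta_1,\qquad q_2>q_2^*,\qquad \delta_2\ge N(\delta_1-1+B_1). \tag{5}
$$

*(2.1) $E_2$ increases at $t$.* Let $y=\delta_1(t)$. By (4) and (5), $H(t)\le rB_1+(1-r)y$. Lemma 3.2 and $B_2\ge B_1+1$ give
$$
A_2\ge N(y-1+B_1)+B_2\ge Ny+2B_1 .
$$
Hence $\mathrm{Quota}(\sigma)\ge(N+r)y+2B_1$. The claim follows from $c(N+r)\ge1-r$ and $2c\ge r$.

*(2.2) $E_1$ increases at $t$.* Let $t'$ be the last earlier event at which $E_2$ increases, or the start of the piece if there is none. Put $y=\delta_1(t')$ and $s=\delta_2(t)-\delta_2(t')$. By (5),
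$$
E_2(t)\le y,\qquad (q_2^*(t)-q_2(t))^+\le s,\qquad \delta_2(t)\ge Ny+s .
$$
Since $q_1(t)>q_1^*(t)$, inequality (4) gives $H(t)\le rs+(1-r)y$.

At $t$, Quota serves $Q_2$ while both queues are nonempty. Its rule and Lemma 3.2 give $\delta_2(t)\le N(\delta_1(t)+B_1)\le NA_1$. Therefore
$$
c\cdot\mathrm{Quota}(\sigma)\ge c\,\frac{N+r}N\,(Ny+s)\ge(1-r)y+rs\ge H(t).
$$
This completes the proof. ∎

## 6 Concluding Remarks

For every set of at least two values, some deterministic algorithm improves on the ratio $1+r$ that Greedy has in the worst case over the capacities. We have determined the optimal ratio $\rho(\mathcal V)$ when $\lambda\ge7/4$ and when $m=2$. In these cases, this answers the two questions of [7]. The following problems remain.

1. Determine $\rho(\mathcal V)$ when $m\ge3$ and $\lambda<7/4$.
2. Find the least $\lambda_0$ such that $\rho(\mathcal V)=\lambda$ whenever $\lambda>\lambda_0$. Theorems 4.1 and 4.3 show that $4/3\le\lambda_0\le7/4$.

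## Appendix A: An Example

Let $\mathcal V=\{1,2,3,4\}$, so that $\lambda=8/5$, $1+r=7/4$ and $1+c_4^*=15/8$. Here $N_2=N_3=N_4=2$. For $c=2/3$ we have
$$
(\hat e_1,\hat e_2,\hat e_3,\hat e_4)=\left(-\tfrac23,-\tfrac13,0,\tfrac23\right).
$$
The numbers $(\tau_1,\tau_2,\tau_3,\tau_4)=\left(0,\tfrac13,\tfrac23,\tfrac23\right)$ satisfy (T1)–(T4). By Lemma 4.3, Yield is $5/3$-competitive for these values and all capacities. Hence $8/5\le\rho(\mathcal V)\le5/3$.
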